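# Adaptive penalties under the prior conditioned on the scale parameter: a sharp threshold for posterior propriety

Claude

*Autonomous unpublished manuscript*

For the Bayesian quantile LASSO with one regularization parameter, Cai and Sun showed that a prior conditioned on the scale parameter permits the invariant prior for that parameter, even when the $m$ predictors outnumber the $n$ observations. They proposed extending the theory to adaptive penalties. We show that the guarantee then fails on typical rounded data, beyond a dimension that we determine asymptotically. We give each coefficient its own prior scale, with a polynomial tail of index $a$. This covers the adaptive LASSO, the adaptive bridge and the horseshoe. For a design of full row rank, the posterior is proper exactly when the response is not a linear combination of $n/(1+a)$ or fewer columns. Our main theorem concerns a design of independent random signs, $o(n/\log n)$ active predictors, and normal noise of standard deviation $R$, with the responses rounded to integers and $R\ge1$ at most polynomial in $n$. We find an explicit $m^*$ of order $n^{3/2}\max(\sqrt n,R)^a$ such that, with probability tending to one, the posterior is proper for $2n\le m\le(1-\epsilon)m^*$ and improper for $m\ge(1+\epsilon)m^*$. For the horseshoe, $m^*$ is about $0.0677\,n^2$ if $R=o(\sqrt n)$ and about $0.2305\,n^{3/2}R$ if $R/\sqrt n\to\infty$.

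Keywords and phrases: Bayesian quantile adaptive LASSO, Horseshoe, Invariant prior, Littlewood–Offord problem, Posterior propriety, Sharp threshold.

## 1. INTRODUCTION

Consider a linear model with response $\boldsymbol y\in\mathbb R^n$, an $n\times m$ design $\boldsymbol X$ with rows $\boldsymbol x_i'$, and likelihood

$$\sigma^n\prod_{i=1}^n\zeta\big(\sigma(y_i-\boldsymbol x_i'\boldsymbol\beta)\big).\tag{1}$$

Here $\sigma$ is the reciprocal of the error scale. The density $\zeta$ is asymmetric Laplace in quantile regression and normal in mean regression. Cai and Sun [3] combine the invariant prior $p(\sigma)\propto1/\sigma$ with a prior on $\sigma\boldsymbol\beta$ that has one regularization parameter $\lambda$. If $\boldsymbol X$ has rank $n$ and $\boldsymbol y\ne\boldsymbol0$, their Theorem 2 makes the quantile LASSO posterior proper under every proper prior on $\lambda$, however large $m$ is.

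Their closing section asks for the corresponding theory with adaptive penalties. We therefore study

$$p(\boldsymbol\beta\mid\sigma,\boldsymbol t)=\prod_{j=1}^m\frac{\sigma}{t_j}\,g\Big(\frac{\sigma\beta_j}{t_j}\Big),\qquad t_j=\tau\omega_j,\qquad p(\sigma)\propto\frac1\sigma,\tag{2}$$

where the local scales $\omega_j$ have a polynomial tail of index $a>0$. Three cases are of particular interest.

(a). The conditional form of the adaptive LASSO (Alhamzawi et al. [1]; Leng et al. [9]) has Laplace $g$, $\tau=1$ and $\omega_j=1/\lambda_j$. With $\lambda_j\sim\text{Gamma}(a_0,b_0)$, the index is $a=a_0$.

(b). The adaptive bridge has $g(x)\propto e^{-|x|^q}$, $\tau=1$ and $\omega_j=\lambda_j^{-1/q}$. With the same Gamma prior, $a=qa_0$.

(c). The horseshoe (Carvalho et al. [4]) has normal $g$ and half-Cauchy $\tau$ and $\omega_j$, so $a=1$.

For a design of rank $n$, these posteriors turn out to be proper for Lebesgue almost every $\boldsymbol y$. Recorded responses, however, lie on a lattice. Fernández and Steel [7] showed for Student-$t$ regression that exactly fitted observations, which rounding can produce, may destroy propriety. We show that under (2) such a failure becomes the typical outcome once $m$ passes a threshold, which we locate to within a factor $1+o(1)$.

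The closest statistical result that we know, apart from [3] and [7], is due to Dixit and Roy [5]. It treats one prior variance per coefficient under an unconditional prior. Its sufficient conditions exclude the combination of a zero residual sum of squares with the invariant prior.

The closest probabilistic result is due to Ferber et al. [6]. They show that a random sign matrix first has $\theta n$ linearly dependent columns at $m=n^{1+1/(2\theta)+o(1)}$, for fixed $0<\theta<1$. Our problem is inhomogeneous, since the columns must reproduce a noisy response. Its threshold has their exponent when $R\le\sqrt n$ and grows with $R$ afterwards. We obtain the leading constant throughout. The proof uses the inverse Littlewood–Offord theorem of Nguyen and Vu [12] and a version of the two-round argument of Kahn et al. [8].

Section 2 reduces propriety to a sparse representation problem. Section 3 gives the threshold, and Section 4 discusses its scope. The proofs are in the appendices.

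## 2. PROPRIETY WITH ADAPTIVE PENALTIES

We make three assumptions on (1) and (2).

*Condition A.* The densities $\zeta$ and $g$ are bounded away from zero near the origin. They are at most $C\exp(-c|x|^k)$ for some $C,c,k>0$.

*Condition B.* The $\omega_j$ are i.i.d. with a bounded density, which lies between two positive multiples of $\omega^{-1-a}$ for all large $\omega$.

*Condition C.* The global scale $\tau>0$ is independent of the $\omega_j$, and $E\tau^c<\infty$ for some $c>0$. A constant $\tau$ is allowed.

Cases (a)–(c) satisfy these conditions, with normal errors or with asymmetric Laplace errors at any quantile level. Write $\boldsymbol X_S$ for the columns indexed by $S$, and define

$$\theta=\frac1{1+a},\qquad \ell(\boldsymbol y)=\min\{|S|:\boldsymbol y\in\operatorname{span}\boldsymbol X_S\}.$$

**Theorem 1.** *Assume Conditions A–C and $\operatorname{rank}\boldsymbol X=n$.*

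*(a). The posterior is proper if and only if $\ell(\boldsymbol y)>\theta n$.*

*(b). For each fixed rational $a>0$, deciding propriety from rational $(\boldsymbol X,\boldsymbol y)$ is coNP-complete.*

Thus, unless P = NP, the rank conditions of [3] have no efficiently checkable analogue for adaptive penalties. Outside finitely many hyperplanes we have $\ell(\boldsymbol y)=n$, so the exceptional responses form a null set. The next section determines when rounded data fall in that set.

## 3. THE THRESHOLD FOR ROUNDED RESPONSES

Take the recording precision as the unit of measurement. Suppose that

$$y_i=\text{the integer nearest to }\ \boldsymbol x_i'\boldsymbol\beta^*+R\varepsilon_i,\tag{3}$$

where the entries of $\boldsymbol X$ are independent uniform signs and the $\varepsilon_i$ are independent $N(0,1)$ variables, independent of $\boldsymbol X$. Define

$$Z(\alpha)=\sum_{k\in\mathbb Z\setminus\{0\}}e^{-\alpha k^2},\qquad h(v)=\inf_{\alpha>0}\{\alpha v+\log Z(\alpha)\},\quad v\ge1,$$

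and

$$m^*=\frac{\theta n}{e}\Big(\frac{\pi\theta n}{2}\Big)^{1/(2\theta)}\inf_{v\ge1}\ v^{1/(2\theta)}\exp\Big\{\frac{2R^2}{\theta^2nv}-h(v)\Big\}.\tag{4}$$

**Theorem 2.** *Fix $a,A>0$ and $0<\epsilon<1$, and assume Conditions A–C. In (3), let $1\le R\le n^A$, and let $\boldsymbol\beta^*$ be a nonrandom vector with $o(n/\log n)$ nonzero entries of arbitrary size. Each of the following holds with probability tending to one as $n\to\infty$.*

*(a). If $2n\le m\le(1-\epsilon)m^*$, then $\ell(\boldsymbol y)>\theta n$ and the posterior is proper.*

*(b). If $m\ge(1+\epsilon)m^*$, then $\ell(\boldsymbol y)\le\theta n$ and the posterior is improper.*

The function $h(v)$ is the largest entropy of a law on the nonzero integers with second moment $v$. It is nondecreasing, and $h(1)=\log2$. Since $\sqrt{\pi/\alpha}-1\le Z(\alpha)\le\sqrt{\pi/\alpha}$, we have $h(v)=\frac12\log(2\pi ev)+o(1)$ as $v\to\infty$. With $\Lambda=\max(\sqrt n,R)$, the minimizing $v$ in (4) is therefore of order $\Lambda^2/n$, and

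$$m^*\asymp n^{3/2}\Lambda^a.\tag{5}$$

When $R/\sqrt n\to\infty$, the minimization gives

$$m^*\sim\frac12\Big(\frac{\theta n}{e}\Big)^{3/2}\Big(\frac{2\pi eR^2}{1-\theta}\Big)^{a/2}.$$

For $a=1$ this is $\sqrt{\pi/8}\,e^{-1}n^{3/2}R\approx0.2305\,n^{3/2}R$. For $a=1$ and $R=o(\sqrt n)$, we get

$$m^*\sim\frac{\pi n^2}{8e^2\max_\alpha\alpha Z(\alpha)}\approx0.0677\,n^2.$$

Table 1 summarizes the results.

*Table 1. Posterior propriety under the conditional prior and $p(\sigma)\propto1/\sigma$, for $\operatorname{rank}\boldsymbol X=n$ and $\boldsymbol y\neq\boldsymbol 0$*

| Penalty | Posterior is proper | Order of the threshold under (3) |
|---|---|---|
| Quantile LASSO with one $\lambda$ [3] | always | none |
| Adaptive LASSO | iff $\ell(\boldsymbol y)>n/(1+a_0)$ | $n^{3/2}\Lambda^{a_0}$ |
| Adaptive bridge | iff $\ell(\boldsymbol y)>n/(1+qa_0)$ | $n^{3/2}\Lambda^{qa_0}$ |
| Horseshoe | iff $\ell(\boldsymbol y)>n/2$ | $n^{3/2}\Lambda$ |

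**Remark 1.** The precision of the data has no first-order effect on $m^*$ until $R$ reaches the order $\sqrt n$. Well beyond that point, each additional recorded decimal digit multiplies $m^*$ by about $10^a$.

**Remark 2.** Centering the response and the columns, and rescaling them, cannot increase $\ell(\boldsymbol y)$. The proof of impropriety in Theorem 1 does not use the rank assumption. Hence Theorem 2(b) also holds when the model (1)–(2) is fitted to standardized data.

**Remark 3.** The prior $\sigma^{-1}e^{-b\sigma}$ with $b>0$ always gives a proper posterior, because (1) is at most $C\sigma^n$. If $\ell(\boldsymbol y)\le\theta n$, however, the normalizing constant diverges as $b\downarrow0$, while the contribution of any bounded range of $\sigma$ stays bounded. The posterior of $\sigma$ then escapes to infinity. This is a form of the sensitivity to hyperparameters that the invariant prior was chosen to avoid in [3].

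## 4. CONCLUSION AND DISCUSSION

With one regularization parameter, the conditional prior tolerates any number of predictors. With one parameter per coefficient, and under model (3), it tolerates $(1+o(1))m^*$ predictors and no more. The limit depends on the prior only through the tail index $a$, and it is the same for mean and quantile regression.

Theorem 1 holds for every design of full row rank. Theorem 2 is asymptotic and is proved only for independent signs and normal noise. Other lattice designs, such as correlated genotypes, remain open. So does the time that a Gibbs sampler needs to reach the exact fits that cause the divergence.

## APPENDIX A

*Proof of Theorem 1.* Constants here may depend on the data and the model, but not on $\boldsymbol t$.

For (a), the case $\boldsymbol y=\boldsymbol0$ gives a divergent integral in $\sigma$, so let $\boldsymbol y\ne\boldsymbol0$. Put $\boldsymbol D=\operatorname{diag}(\boldsymbol t)$ and $\boldsymbol z=\sigma\boldsymbol D^{-1}\boldsymbol\beta$. With $\zeta$ and $g$ extended to vectors as products, the normalizing constant is $EI(\boldsymbol t)$, where

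$$I(\boldsymbol t)=\int_0^\infty\!\!\int\sigma^{n-1}\zeta(\sigma\boldsymbol y-\boldsymbol{XDz})\,g(\boldsymbol z)\,d\boldsymbol z\,d\sigma.$$

By Condition A, the product $\zeta g$ lies between two fixed functions of the norm

$$N(\sigma,\boldsymbol z)=(\|\sigma\boldsymbol y-\boldsymbol{XDz}\|^2+\|\boldsymbol z\|^2)^{1/2}.$$

By homogeneity, $\iint\sigma^{n-1}H(N)$ equals $\int_0^\infty r^{n+m-1}H(r)\,dr$ times a factor that does not depend on $H$. Thus $I$ is comparable to its Gaussian version, a comparison also used in [3]:

$$I(\boldsymbol t)\asymp\det(\boldsymbol I+\boldsymbol{XD}^2\boldsymbol X')^{-1/2}Q^{-n/2},$$

$$Q=\boldsymbol y'(\boldsymbol I+\boldsymbol{XD}^2\boldsymbol X')^{-1}\boldsymbol y=\min_{\boldsymbol b}\Big\{\|\boldsymbol y-\boldsymbol{Xb}\|^2+\sum_jb_j^2/t_j^2\Big\}.$$

Replacing $t_j$ by $e^{v_j}$, where $v_j=\log^+t_j$, changes the matrix by a bounded factor in the positive definite order. Let $S_u=\{j:v_j>u\}$ and $r(S)=\operatorname{rank}\boldsymbol X_S$. By the Cauchy–Binet formula, the determinant is comparable to the maximum of $\exp(2\sum_{j\in S}v_j)$ over linearly independent sets $S$. The greedy algorithm shows that this maximum is $\exp\{2\int_0^\infty r(S_u)\,du\}$.

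Let $u^*=\inf\{u\ge0:\boldsymbol y\notin\operatorname{span}\boldsymbol X_{S_u}\}$. If $u^*>0$, an exact fit on $\{j:v_j\ge u^*\}$ gives $Q\le Ce^{-2u^*}$. If $u^*=0$, the choice $\boldsymbol b=\boldsymbol0$ gives the same bound. Conversely, there is a vector $\boldsymbol e$, from a fixed finite list, that is orthogonal to $\boldsymbol X_{S_{u^*}}$ and has $\boldsymbol e'\boldsymbol y=1$. At the minimizing $\boldsymbol b$,

$$1=\boldsymbol e'(\boldsymbol y-\boldsymbol{Xb})+\boldsymbol e'\boldsymbol{Xb}\le Ce^{u^*}\sqrt Q.$$

Therefore

$$I(\boldsymbol t)\asymp\exp\int_0^\infty\Delta(S_u)\,du,\qquad\Delta(S)=n\,\mathbf 1\{\boldsymbol y\in\operatorname{span}\boldsymbol X_S\}-r(S).\tag{6}$$

Suppose that $\ell=\ell(\boldsymbol y)\le\theta n$, and let $S$ attain the minimum. Restrict $\tau$ and the $\omega_j$, $j\notin S$, to fixed compact subsets of $(0,\infty)$ of positive probability. Restrict $\log\omega_j$, $j\in S$, to $[u,u+1)$. This event has probability of order $e^{-a\ell u}$, and on it $I\asymp e^{(n-\ell)u}$. Since $n-\ell\ge a\ell$, summing over large integers $u$ gives $EI=\infty$.

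Suppose instead that $\ell>\theta n$, and put $a'=(n-\ell)/\ell<a$. Then $\Delta(S)\le a'|S|$ for all $S$. Also $\Delta(S)\le n-r(S)\le m-|S|$. Use the second bound for $u<\log^+\tau$ and the first for larger $u$. This gives

$$I\le C\prod_j\max\{1,\ \omega_j^{a'},\ \min(\tau,1/\omega_j)\}.$$

By Condition B, each factor has conditional mean at most $C(1+\log^+\tau)$ given $\tau$. Condition C now gives $EI<\infty$.

For (b), a spanning set of size at most $\theta n$ certifies impropriety. For hardness, we pad the reduction of Natarajan [11] from exact cover by 3-sets. Given a ground set of size $3k$, take as columns the indicators of the triples and the $3k$ unit vectors, and take the all-ones response. Then $\ell\ge k$, with equality exactly when an exact cover exists.

Add $d=\lceil2k/a\rceil$ rows with response one. Then add rows with response zero until $n=\lceil(1+a)(k+d)\rceil$. Give each new row its own unit column, and set its other entries to zero. The design has rank $n$, the value of $\ell$ increases by $d$, and $\lfloor\theta n\rfloor=k+d$. So the posterior is improper exactly when an exact cover exists. □

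## APPENDIX B

From now on $n$ is large, and constants do not depend on $n$. Let $\boldsymbol\xi$ be a vector of independent uniform signs, and put $\rho(\boldsymbol w)=\max_xP(\boldsymbol\xi'\boldsymbol w=x)$. Erdős's bound states that $\rho(\boldsymbol w)\le j^{-1/2}$ if $\boldsymbol w$ has $j$ nonzero entries. Write $\mathbb Z_*=\mathbb Z\setminus\{0\}$, write $\langle x\rangle$ for the distance from $x$ to $\mathbb Z$, and write $\phi_b$ for the $N(0,b^2)$ density.

Define

$$\Psi(x)=\sup_{v\ge1}e^{xh(v)}\phi_{\sqrt{xv}/2}(R)^n.$$

Then (4) is equivalent to

$$\Psi(\theta n)=\{\theta n/(em^*)\}^{\theta n}.\tag{7}$$

A subspace of dimension $d$ has $d$ coordinates that determine all the others. It therefore contains at most $2^d$ sign vectors, and each of its translates contains at most $(2B+1)^d$ integer points with entries bounded by $B$. In particular, exposing the rows one at a time shows that $P(\operatorname{rank}\boldsymbol X<n)\le n2^{-n}$ for $m\ge2n$. By Theorem 1, it remains to prove the assertions about $\ell(\boldsymbol y)$.

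**Lemma 1.** *Let $L_1,\dots,L_n$ be independent discrete random linear forms on a space of dimension at most $D\le n$. Suppose that $P(L_i(\boldsymbol u)=0)\le\rho$ for all $i$ and all $\boldsymbol u$ in a set $\mathcal B$. The probability that the forms have a common zero in $\mathcal B$ is at most $\binom nD\rho^{n-D}$.*

*Proof.* Let $K_i$ be the common kernel of the first $i$ forms. Its dimension drops at most $D$ times. If $K_n$ meets $\mathcal B$, there are thus $n-D$ indices $i$ for which $K_{i-1}$ meets $\mathcal B$ and $K_i=K_{i-1}$. Each such event has conditional probability at most $\rho$, given the earlier forms. Sum over the sets of indices. □

We use Theorem 2.5 of Nguyen and Vu [12], which states the following. Fix $C_1>0$ and $0<c_1<1$. If $\boldsymbol w\in\mathbb Z^j$, $\rho(\boldsymbol w)\ge j^{-C_1}$ and $j^{c_1}\le n'\le j$, then all but $n'$ entries of $\boldsymbol w$ lie in a progression

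$$\Big\{\sum_{l=1}^rz_lg_l:\ z_l\in\mathbb Z,\ |z_l|\le N_l\Big\},\qquad r=O(1),\qquad\prod_l(2N_l+1)=O\big(\rho(\boldsymbol w)^{-1}n'^{-r/2}\big).\tag{8}$$

We fix one such progression for each $\boldsymbol w$.

**Lemma 2.** *Fix $A_1>0$ and $0<\kappa<1/4$, and put $n'=\lceil n^{1-2\kappa}\rceil$. Let $n/\log^2n\le j\le n$ and $\rho\ge n^{-A_1}$. The vectors $\boldsymbol w\in\mathbb Z_*^j$ with $\rho(\boldsymbol w)\ge\rho$ are covered by at most*

$$\exp(n^{1-\kappa})\,(C\rho^{-1}n'^{-1/2})^j$$

*subspaces of dimension at most $2n'$. For those with $r\ge2$ in (8), the factor $n'^{-1/2}$ can be replaced by $n'^{-1}$.*

*Proof.* The entries are nonzero, so $r\ge1$. Specify the exceptional positions, the numbers $r$ and $N_l$, and the coordinates $z_l$ of every remaining entry. The first two choices can be made in $\exp\{O(n'\log n)\}$ ways, and the last is counted by (8). The exceptional entries and the $g_l$ are then the only free parameters, and $\boldsymbol w$ is linear in them. □

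Let $1\le B\le n^{O(1)}$ and $j\le n$, and let $\boldsymbol u\in\mathbb Z_*^j$ have entries bounded by $B$. Call $\boldsymbol u$ *primitive* if, for every integer $d\ge2$, more than $n^{1/2}$ of its entries are not divisible by $d$. Call it *smooth* if

$$\sum_i\langle u_ix\rangle^2>n^{1/10}\quad\text{for all }x\in[1/(2B),1/2].$$

**Lemma 3.** *(a). At most $e^{o(n)}(12Bn^{-1/10})^j$ vectors are primitive but not smooth. There are none if $2B\le n^{1/10}$.*

*(b). Uniformly over smooth $\boldsymbol u$, and over $x$ with the parity of $\sum_iu_i$,*

$$P(\boldsymbol\xi'\boldsymbol u=x)=2\phi_{\|\boldsymbol u\|}(x)+o(1/\|\boldsymbol u\|).$$

*Proof.* For (a), let $x$ violate smoothness. Dirichlet's theorem gives coprime $c,d$ with $d\le2B$ and $|x-c/d|<1/(2Bd)$. The range of $x$ forces $d\ge2$. We have $\langle u_ix\rangle\ge\langle u_ic/d\rangle/2$, so $\sum_i\langle u_ic/d\rangle^2\le4n^{1/10}$. Primitivity then forces $d>n^{1/10}$.

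All but $4n^{3/10}$ entries satisfy $\langle u_ic/d\rangle\le n^{-1/10}$. This permits at most $3dn^{-1/10}$ residues modulo $d$, each with at most $4B/d$ representatives in $[-B,B]$. There are $e^{o(n)}$ choices for $c$, $d$ and the other entries.

For (b), the probability equals

$$\int_{-1/2}^{1/2}\cos(\pi xt)\prod_i\cos(\pi u_it)\,dt.$$

Since $|\cos\pi t|\le\exp(-\pi^2\langle t\rangle^2/2)$, the range $|t|\ge1/(2B)$ contributes at most $\exp(-n^{1/10})$. On the remaining range, the product is at most $\exp(-\pi^2\|\boldsymbol u\|^2t^2/2)$. Smoothness at $1/(2B)$ gives $B/\|\boldsymbol u\|\le n^{-1/20}$. Rescale $t$ by $\|\boldsymbol u\|$ and apply dominated convergence. □

The last lemma tolerates a large second moment caused by small overlaps. Completing a partial solution with a fresh sample is the idea used in [8]. The planted formulation of the first round follows Mossel et al. [10].

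**Lemma 4.** *Let $\nu$ be a probability measure on a finite set $\Omega$. Let $F$ be a symmetric probability density with respect to $\nu^{\otimes s}$, with $k$-dimensional marginal densities $F_k$. Let $\pi_k$ be the probability that two independent uniform $s$-subsets of $\{1,\dots,m_1\}$ share exactly $k$ elements. Fix $p>2$ and put $p'=p/(p-1)$. All other quantities may depend on $n$. Suppose that $k_0\le\min(s,m_2)$ and*

$$\sum_{k>k_0}\pi_k\|F_k\|_2^2\to0,\qquad\sum_{k=1}^{k_0}\Big(\frac{k_0}{m_2}\Big)^k\big(s^k\|F_k\|_p\big)^{p'}\to0.\tag{9}$$

*Then, with probability tending to one, $m_1+m_2$ independent draws from $\nu$ contain an $s$-tuple on which $F>0$.*

*Proof.* Draw an $s$-tuple $Y$ from $F$ and, independently, a sample $V$ of size $m_1-s$ from $\nu$. Merge them, placing $Y$ at a uniform set $S$ of positions. The density of the merged sample is $U$, the average of $F$ over its $s$-subsets. Hence $P(U\le\eta)\le\eta$ for every $\eta>0$.

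The part of $U$ that comes from subsets sharing more than $k_0$ positions with $S$ has mean $\sum_{k>k_0}\pi_k\|F_k\|_2^2=o(1)$. So, with probability $1-o(1)$, some subset with $F>0$ uses at most $k_0$ members of $Y$.

Call a $k_0$-tuple a *completion* of $V$ if, together with $V$, it contains an $s$-tuple with $F>0$. For $V$ outside a set of probability $o(1)$, the tuple $Y$ contains a completion with conditional probability $1-o(1)$. Fix such a $V$. Select a completion in $Y$ whenever one exists, and order it at random. Its density $G$ is symmetric and has total mass $1-o(1)$. Counting ordered $k$-subtuples gives

$$\binom{k_0}kG_k\le\binom skF_k.$$

Let $U'$ be the average of $G$ over the $k_0$-subsets of $m_2$ fresh draws. Then $EU'=1-o(1)$ and

$$\operatorname{Var}U'\le\sum_{k=1}^{k_0}\binom{k_0}k\Big(\frac{k_0}{m_2}\Big)^k\|G_k\|_2^2.$$

Since $\|G_k\|_1\le1$, Hölder's inequality gives $\|G_k\|_2^2\le\|G_k\|_p^{p'}$. The variance is therefore at most the second sum in (9). Thus the fresh draws contain a completion with probability $1-o(1)$. □

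## APPENDIX C

*Proof of Theorem 2(a).* Adding columns cannot increase $\ell(\boldsymbol y)$, so take $m=\lfloor(1-\epsilon)m^*\rfloor$. Let $T$ be the support of $\boldsymbol\beta^*$, and condition on $\boldsymbol X_T$. Since the data are integral, it suffices to exclude integer solutions of

$$\boldsymbol X_S\boldsymbol w+\boldsymbol X_T\boldsymbol b=c_0\boldsymbol y,\qquad c_0\ne0,\quad\boldsymbol w\in\mathbb Z_*^j,\tag{10}$$

where $S\cap T=\emptyset$ and $j=|S|\le\theta n$. For fixed $(\boldsymbol w,\boldsymbol b,c_0)$, the rows of (10) are independent. Each holds with probability at most

$$\min\{\rho(\boldsymbol w),(2\pi R^2)^{-1/2}\}.\tag{11}$$

We apply Lemma 1 to the space of triples $(\boldsymbol w,\boldsymbol b,c_0)$, with $\boldsymbol w$ in a given subspace. When that subspace has dimension $o(n/\log n)$, so does the space of triples. Both $\binom nD$ and $n^{O(D)}$ are then $e^{o(n)}$.

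*Step 1: small supports.* Take $D=j+|T|+1$. By (11), the supports of size $j$ contribute at most

$$m^j\binom nD\min(0.4,j^{-1/2})^{n-D}.$$

Recall that $m\le n^{O(1)}$. The bound $0.4$ disposes of $j\le cn/\log n$ for a small $c>0$. The bound $j^{-1/2}$ then disposes of $cn/\log n<j\le\delta n$ for a small $\delta>0$.

*Step 2: reduction to smooth vectors.* Fix $S$ with $\delta n<j\le\theta n$. By (5), the number of such sets is at most $e^{O(n)}/q_n$, where

$$q_n=n^{-\theta n/2}\Lambda^{-(1-\theta)n}.$$

We may therefore discard any event of probability at most $q_nn^{-cn}$, with $c>0$ fixed. The bound (11) is now at most $C\min\{\rho(\boldsymbol w),1/\Lambda\}$.

Vectors with $\rho(\boldsymbol w)<n^{-A_1}$ contribute at most $2^nn^{-A_1(n-j-|T|-1)}$. They can be discarded if $A_1$ is large.

Put $\gamma=1/50$ and $\kappa=\gamma(1-\theta)/2$. Split the other vectors into $O(\log n)$ classes $t/(2\Lambda)<\rho(\boldsymbol w)\le t/\Lambda$. By Lemmas 1 and 2, one class contributes at most

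$$e^{O(n)}q_n\,t^{-\theta n}\min(t,1)^n\times\begin{cases}n^{\kappa\theta n},&r=1,\\ n^{(2\kappa-1/2)\theta n},&r\ge2.\end{cases}$$

Here we replaced the exponent $j$ in Lemma 2 by $\theta n$. This is allowed because the base is at least one for a nonempty class. We can thus discard the case $r\ge2$, and also the case $r=1$ with $t\le n^{-\gamma}$.

In the remaining case, (8) shows that outside a set $E$ of at most $n'$ positions, $\boldsymbol w$ is proportional to a vector $\boldsymbol u$ of nonzero integers bounded by $B=\Lambda n^{2\gamma-1/2}$. If some $d\ge2$ divides all but at most $n^{1/2}$ entries of $\boldsymbol u$, move those entries to $E$ and divide the rest by $d$. After at most $\log_2B$ repetitions, $\boldsymbol u$ is primitive and $|E|=o(n/\log n)$.

There are $e^{o(n)}$ choices of $E$. Each pair $(E,\boldsymbol u)$ confines $\boldsymbol w$ to a subspace of dimension $|E|+1$. By Lemmas 1 and 3(a), the vectors $\boldsymbol u$ that are not smooth contribute at most

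$$e^{O(n)}(Bn^{-1/10})^{\theta n}\Lambda^{-n}=e^{O(n)}q_nn^{(2\gamma-1/10)\theta n}.$$

They too can be discarded.

*Step 3: one smooth vector.* Fix $E$ and a smooth $\boldsymbol u$, and put $b=\|\boldsymbol u\|/2$, so that $b\ge c\sqrt n$. Suppose temporarily that the noise in (3) has standard deviation $R_1$. Given the signs in the columns $E$, row $i$ of (10) reads

$$\boldsymbol\xi'\boldsymbol u/2=c_1y_i+c_2,\qquad c_1\ne0.$$

By Lemma 3(b), the left side takes each value $x$ of a translate of $\mathbb Z$ with probability $\phi_b(x)+o(1/b)$.

Different values of $y_i$ give different right sides. So the unrounded responses for which the right side is a lattice point in $[-x,x]$ form a set of length at most $2x+1$. The Hardy–Littlewood rearrangement inequality bounds the probability of the row by

$$\int\phi_b\big((|t|-\tfrac12)_+\big)\phi_{R_1}(t)\,dt+o(1/b)=\{2\pi(b^2+R_1^2)\}^{-1/2}+o(1/b).$$

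The probability is also at most $(2\pi R_1^2)^{-1/2}$. Taking the smaller bound gives, uniformly in $R_1$,

$$(1+o(1))\{2\pi(b^2+R_1^2)\}^{-1/2}.\tag{12}$$

Return to the true noise level, and restrict to the event $\sum_i\varepsilon_i^2\ge n-n^{3/4}$, which has probability $1-o(1)$. On this event, for any $L\ge1$, the density of $N(0,\boldsymbol I)$ relative to $N(0,L^2\boldsymbol I)$ is at most $L^n\exp\{-n(1-L^{-2})/2+o(n)\}$.

Apply Lemma 1 and (12) with $R_1=LR$, where $L^{-2}=\max(1-R^2/b^2,\,n^{-2})$. The pair $(E,\boldsymbol u)$ contributes at most

$$e^{o(n)}\left[\frac{\exp\{-(1-L^{-2})/2\}}{\sqrt{2\pi(b^2L^{-2}+R^2)}}\right]^n\le e^{o(n)}\phi_{\max(b,R)}(R)^n.\tag{13}$$

*Step 4: summation.* Let $k=j-|E|$. For every $\alpha>0$, at most $e^{\alpha kv}Z(\alpha)^k$ vectors in $\mathbb Z_*^k$ have $\|\boldsymbol u\|^2\le kv$. Their number is therefore at most $e^{kh(v)}$.

The squared norm of $\boldsymbol u$ takes polynomially many values. For each value, choose $v$ with $\sqrt{kv}/2=\max(b,R)$. The sum of (13) over $\boldsymbol u$ is then at most $e^{o(n)}\Psi(k)$.

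Since $h\ge0$ and $k\ge\delta n/2$,

$$\Psi(k)\le(\theta n/k)^{n/2}\Psi(\theta n)\le C^{\theta n-k}\Psi(\theta n).$$

With $s=\lfloor\theta n\rfloor$, we also have $\binom mj\le\binom ms\{s/(m-s)\}^{s-j}$, and $s/(m-s)\to0$. By (7), the total over $j$, $S$ and $E$ is at most

$$e^{o(n)}\binom ms\Psi(\theta n)\le e^{o(n)}(m/m^*)^{\theta n}\to0.\qquad\square$$

## APPENDIX D

*Proof of Theorem 2(b).* We may take $m=\lceil(1+\epsilon)m^*\rceil$, keeping the columns in $T$. Round the entries of $\boldsymbol\beta_T^*$ to an integer vector $\boldsymbol b$, and put $\boldsymbol z=2(\boldsymbol y-\boldsymbol X_T\boldsymbol b)$.

We have $E\|\boldsymbol X_T(\boldsymbol\beta_T^*-\boldsymbol b)\|^2\le n|T|=o(n^2)$. Together with Hoeffding's inequality and the normal tail bound, this shows that with probability $1-o(1)$,

$$\|\boldsymbol z\|^2=4nR^2+o(n\Lambda^2),\qquad\max_i|z_i|\le C\Lambda\sqrt{\log n}.\tag{14}$$

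Condition on such a $\boldsymbol z$, which has even entries. The columns outside $T$ remain independent and uniform. It suffices to express $\boldsymbol z$ using $s=\lfloor\theta n\rfloor-|T|$ of them.

*Step 1: the coefficient vectors.* Let $v\asymp\Lambda^2/n$ minimize (4). Let $\alpha=h'(v)$, which is the value for which the law $e^{-\alpha k^2}/Z(\alpha)$ on $\mathbb Z_*$ has variance $v$. Since $h'(1+)=\infty$, the minimum is interior, and its first-order condition gives $\alpha v\le1/(2\theta)$. Hence $\alpha\asymp1/v$. This law has fourth moment $O(v^2)$, and its atoms are $O(v^{-1/2})$.

Put $K=(\log n)^{1/4}$, $B=K\sqrt v$, $j_0=\lceil n/\log^2n\rceil$ and $\eta=\theta/10$. Draw $w_1,\dots,w_s$ independently from this law conditioned on $[-B,B]$. The following properties hold with probability $1-o(1)$.

(W1). We have $\|\boldsymbol w\|^2=(1+o(1))sv$, and at least half of the entries have absolute value at least $c\sqrt v$.

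(W2). Every subvector with at least $3s/4$ entries is smooth.

(W3). Every subvector with at least $j_0$ entries has $\rho\le n^\eta/\Lambda$.

Property (W1) follows from the bounds on the moments and atoms.

For (W2), the probabilities decrease in $|k|$, so each $d\ge2$ divides an entry with probability at most $1/2$. Apply Hoeffding's inequality and a union bound over $d\le B$. With probability $1-o(1)$, every $d\ge2$ fails to divide at least $s/3$ entries, and all the subvectors in (W2) are then primitive. By Lemma 3(a), a given subvector of length $j$ is primitive but not smooth with probability at most $e^{o(n)}(CKn^{-1/10})^j$. Sum over the at most $2^s$ subvectors.

For (W3), apply Lemma 2 with $\kappa=\eta/2$. Each subspace contains at most $(2B+1)^{2n'}$ possible subvectors. So a given subvector of length $j\ge j_0$ fails with probability at most $\exp(2n^{1-\kappa})(Cn^{-\eta/2})^j$. There are at most $(e\log^2n)^j$ subvectors of that length, and the sum over $j$ tends to zero.

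Let $W$ be the permutation invariant set of vectors in $(\mathbb Z_*\cap[-B,B])^s$ that satisfy (W1)–(W3) and have even sum. An entry is odd with probability bounded away from zero and one, so $W$ has probability $1/2-o(1)$. Each member of $W$ has probability $\exp\{-sh(v)+o(n)\}$. Since $h(v)=O(\log n)$ and $s=\theta n-o(n/\log n)$,

$$|W|\ge\exp\{\theta nh(v)-o(n)\}.\tag{15}$$

*Step 2: one row.* Fix $\boldsymbol w\in W$ and a coordinate $z=z_i$. Note that $\|\boldsymbol w\|\asymp\Lambda$. Choose $\lambda$ so that $\sum_jw_j\mu_j=z$, where $\mu_j=\tanh(\lambda w_j)$. By (14),

$$\lambda=(1+o(1))z/\|\boldsymbol w\|^2,\qquad\max_j|\mu_j|\le n^{-1/2+o(1)}.$$

Let $P_\lambda$ make the signs $\xi_j$ independent with means $\mu_j$. For a set $J$ of positions, put

$$f_J(t)=\prod_{j\in J}E_\lambda e^{i\pi tw_j(\xi_j-\mu_j)},$$

and write $f$ when $J$ contains all $s$ positions. The squared modulus of factor $j$ is $1-(1-\mu_j^2)\sin^2(\pi tw_j)$. For $|J|\ge3s/4$, (W1) and (W2) therefore give

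$$|f_J(t)|\le\exp(-c\Lambda^2t^2)+\exp(-cn^{1/10}),\qquad|t|\le1/2.\tag{16}$$

On $|t|\le(\log n)/\Lambda$, the argument of $f$ is $O(\sum_j|\mu_j||tw_j|^3)\le n^{-1+o(1)}$. Outside this range, (16) is smaller than every power of $n$. Fourier inversion, with all integrals over $[-1/2,1/2]$, gives

$$P_\lambda(\boldsymbol\xi'\boldsymbol w=z)=\int f=(1+O(1/n))\int|f|=(1+o(1))\frac{\sqrt{2/\pi}}{\|\boldsymbol w\|}.\tag{17}$$

Removing the tilt multiplies this probability by

$$e^{-\lambda z}\prod_j\cosh(\lambda w_j)=\exp\{-(1+o(1))z^2/(2\|\boldsymbol w\|^2)\}.$$

Let $P_{\boldsymbol w}$ be the probability that $s$ independent sign columns, with coefficients $\boldsymbol w$, sum to $\boldsymbol z$. Multiplying over the rows and using (14),

$$P_{\boldsymbol w}=e^{o(n)}\phi_{\sqrt{\theta nv}/2}(R)^n=e^{O(n)}\Lambda^{-n}.\tag{18}$$

Now let $O=\{1,\dots,k\}$ with $1\le k\le s/4$, and let $J$ be its complement. We have $1-|f_O(t)|\le\pi^2kB^2t^2$. By (16) and (17),

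$$\frac{\max_xP_\lambda(\sum_{j\in J}w_j\xi_j=x)}{P_\lambda(\boldsymbol\xi'\boldsymbol w=z)}\le(1+O(1/n))\frac{\int|f_J|}{\int|f|}\le1+\frac{CkK^2}n.$$

Conditioning on $\boldsymbol\xi'\boldsymbol w=z$ gives the same law with or without the tilt. Under that law, the density of $\boldsymbol\xi_O$ relative to uniform signs is thus at most

$$(1+CkK^2/n)\prod_{j\in O}(1+\mu_j\xi_j).\tag{19}$$

For fixed $p$, the $p$th moment of (19) under uniform signs is at most $\exp(CpkK^2/n+p^2k\lambda^2B^2/2)$. By (14), the sum of $\lambda^2B^2$ over the rows is $O(K^2)$. Hence, given that the $s$ columns with coefficients $\boldsymbol w$ sum to $\boldsymbol z$, the joint density of the first $k$ columns has $L^p$ norm at most

$$\exp(C_pkK^2)=n^{o(1)k}.\tag{20}$$

*Step 3: the density for Lemma 4.* Put $M=\sum_{\boldsymbol w\in W}P_{\boldsymbol w}$ and $m_1=\lceil(1+\epsilon/2)m^*\rceil$. Put $m_2=m-|T|-m_1$, which is of order $m^*$. By (7), (15) and (18),

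$$\binom{m_1}sM\ge e^{-o(n)}(m_1/m^*)^{\theta n}\ge e^{cn}.\tag{21}$$

Let $\nu$ be uniform on $\{-1,1\}^n$. For an $n\times s$ sign matrix $\boldsymbol Y$, define

$$F(\boldsymbol Y)=M^{-1}\,\#\{\boldsymbol w\in W:\boldsymbol{Yw}=\boldsymbol z\}\ \mathbf 1\{\operatorname{rank}\boldsymbol Y\ge s-d\},\qquad d=\lceil\log^2n\rceil.$$

Without the indicator, $F$ is a mixture of the conditional densities in Step 2. A uniform column lies in the span of the earlier columns with probability at most $2^{s-n}$. The indicator therefore removes mass at most

$$(|W|/M)\,2^s2^{-d(n-s)}=n^{O(n)}2^{-d(n-s)}=o(1).$$

Renormalize $F$, which changes it by a factor $1+o(1)$. It is symmetric in the columns, and

$$\|F\|_\infty\le2(2B+1)^d/M=e^{o(n)}/M.\tag{22}$$

*Step 4: overlaps.* Take $k_0=\lfloor\sqrt n\rfloor$, and fix $p>2$ with $p'<1+a/2$. By (5), both $m_1$ and $m_2$ are at least $cn^{(3+a)/2}$. By (20) and convexity of the norm, the $k$th term of the second sum in (9) is at most

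$$\big(n^{p'-1-a/2+o(1)}\big)^k.$$

That sum tends to zero.

For the first sum, use $\pi_k\le\{es^2/(km_1)\}^k$ and $\|F_k\|_2^2\le\|F_k\|_\infty\le\|F\|_\infty$. There are three ranges.

- For $k_0<k\le s/4$, we have $\pi_k\le(Cn^{-a/2})^k$. By (20), $\|F_k\|_2^2\le n^{o(1)k}$.
- For $s/4<k\le s-j_0$, we have $\pi_k\le e^{O(n)}n^{-s/8}$. By (W3) and (18), $\|F_k\|_\infty\le e^{O(n)}n^{\eta n}$, and $\eta<\theta/8$.
- For $k>s-j_0$, the $\pi_k$ sum to at most $j_0(sm_1)^{j_0}/\binom{m_1}s=e^{o(n)}/\binom{m_1}s$. By (21) and (22), this range contributes at most $e^{-cn+o(n)}$.

All three contributions tend to zero. By Lemma 4, with probability $1-o(1)$ some $s$ columns outside $T$ span $\boldsymbol z$. Together with the columns in $T$ they span $\boldsymbol y$, so $\ell(\boldsymbol y)\le\theta n$. □
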